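\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Counting the Valleys in Free Knots Chebyshev Spline Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\theta(x)$ be the least uniform error in the approximation of a continuous function $f$ by continuous splines with knots $x=(x_1,\dots,x_p)$ and degree at most $n$ on every piece. A valley of $\theta$ is a connected component of a set $\{\theta<\lambda\}$. We prove that, whatever $f$, there are at most $n^p$ pairwise disjoint valleys below the best error attainable with coalescing knots, and that this bound is attained. With no restriction on the levels, there are at most $e^{p+1}(n+1)^p$. For knots of multiplicities $m_1,\dots,m_p\le n$, confined to intervals which do not overlap, the exact maximum is $m_1\cdots m_p$. The proofs rest on a conservation law for a weighted count of alternating approximants, in which a neutral knot of a local minimiser counts as a double root.
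\end{abstract}

\noindent\textbf{Keywords:} Chebyshev approximation, polynomial splines, free knots, local minima, alternance.\\
\noindent\textbf{AMS classification:} 41A15, 41A50, 41A52, 90C26.

\section{Introduction}

Let $f:[a,b]\to\R$ be continuous, let $n,p\ge1$ be integers, and put
$$\Delta=\{x\in\R^p:\ a\le x_1\le\dots\le x_p\le b\}.$$
We give the knot $x_i$ a multiplicity $m_i\in\{1,\dots,n\}$. For $x\in\Delta$, let $\Sigma(x)$ be spanned by the space $\Pi_n$ of polynomials of degree at most $n$ and by the truncated powers
$$(t-\xi)_+^{n-j},\qquad a<\xi<b,\quad 0\le j<\min\Big(n+1,\sum_{i:\,x_i=\xi}m_i\Big).$$
Step functions are taken right continuous. When $x$ is interior to $\Delta$, this is the space of splines of degree $n$ which are $C^{n-m_i}$ at $x_i$. The free knots problem is
$$\min_{x\in\Delta}\ \Big[\,\theta(x)=\min_{\sigma\in\Sigma(x)}\|f-\sigma\|\,\Big],$$
where $\|\cdot\|$ is the supremum norm on $[a,b]$. Our main case is that of \emph{continuous splines}, $m_1=\dots=m_p=n$. There, two coalescing knots allow a jump.

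The function $\theta$ is not convex, and much of the theory is therefore local~\cite{Nur}. For continuous splines, Sukhorukova and Ugon~\cite{SU} characterised inf-stationarity by alternance. Crouzeix, Sukhorukova and Ugon~\cite{CSU} studied $\theta$ itself and obtained necessary conditions for a weak form of local minimality. They ended by asking about the role of neutral knots, at which the spline happens to be differentiable. Such conditions examine one candidate at a time. They leave open how many essentially different local solutions there can be, and even whether this number is finite when $f$ is merely continuous.

We address that question here. Since $\theta$ often has plateaus, counting all its local minimisers is not meaningful. We count pairwise disjoint \emph{valleys}, that is, connected components of sets $\{\theta<\lambda\}$, where $\lambda$ may vary from one valley to another. This also bounds the number of strict local minimisers and the number of components of the set of optimal knots. The following upper bounds hold for every continuous $f$.
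\begin{enumerate}
\item For continuous splines, at most $n^p$ pairwise disjoint valleys lie below the minimum of $\theta$ on the boundary of $\Delta$. The bound is attained (Theorem~\ref{thm:deep}).
\item If the knots are confined to intervals which do not overlap, there are at most $m_1\cdots m_p$ pairwise disjoint valleys, at any levels. This bound is attained too (Theorem~\ref{thm:box}).
\item If all $m_i=m$, there are at most $e^{p+1}(m+1)^p$ pairwise disjoint valleys on the whole of $\Delta$, at any levels (Theorem~\ref{thm:all}).
\end{enumerate}

The number $n^p$ is a B\'ezout number. If $p+1$ distinct polynomial pieces were prescribed, each knot would be one of at most $n$ crossing points of two neighbouring pieces. In our problem the pieces are free, and they depend on the knots through an arbitrary continuous function. The first two results say that this freedom creates no further valleys in the situations they cover.

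Section~\ref{sec:general} replaces the spline spaces by Haar spaces. Section~\ref{sec:sum} proves a sum rule for the approximants with full alternance. It is applied to separated knots in Section~\ref{sec:box} and to free knots in Section~\ref{sec:free}, which ends with a comparison with earlier work.

\section{Some general results}\label{sec:general}

\subsection{Valleys}

In this subsection $\theta$ is any continuous function on a compact convex set $K\subset\R^p$. Topological notions are relative to $K$.

\begin{defin}
A valley of $\theta$ at level $\lambda$ is a connected component of the set $\{x\in K:\theta(x)<\lambda\}$.
\end{defin}

\begin{pro}\label{pro:valley}
a) Let $U$ be open, and suppose that $\theta$ is smaller at some point of $U$ than everywhere on the boundary of $U$. Then $U$ contains a valley.

b) If $\theta$ has $N$ strict local minimisers, it has $N$ pairwise disjoint valleys. If $\{\theta\le\lambda\}$ has at least $N$ components, there are $N$ pairwise disjoint valleys at levels arbitrarily close to $\lambda$.

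c) If $\theta$ has $N$ pairwise disjoint valleys, every continuous function close enough to $\theta$ in the uniform norm has at least $N$ local minimisers.
\end{pro}

\begin{proof}
a) Take a level slightly above the value at the given point. The valley through that point misses the boundary of $U$, so it lies in $U$.

b) In the first case apply a) to small disjoint balls. In the second, divide $\{\theta\le\lambda\}$ into $N$ disjoint nonempty compact sets and apply a) to disjoint neighbourhoods of them.

c) A valley at level $\lambda$ is open, $\theta=\lambda$ on its boundary, and $\theta<\lambda$ inside. A nearby function therefore attains its minimum over the closure of the valley inside the valley.
\end{proof}

\subsection{A regularised problem}

Let $Y$ be a standard normal variable with density $G$. The function
$$\Phi(u)=\int_{-\infty}^u(u-y)^nG(y)\,dy$$
extends to an entire function, and $\Phi^{(n+1)}=n!\,G$. For $\delta>0$ put
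$$\gamma(z,t)=\delta^n\,\Phi\big((t-z)/\delta\big).$$
For real $z$ this equals $\E(t-z-\delta Y)_+^n$. If $Z$ is a finite multiset of real numbers, we write $\omega_Z(z)=\prod_{\xi\in Z}(z-\xi)$ and
$$V_Z=\Pi_n+\operatorname{span}\{\partial_z^j\gamma(\xi,\cdot):\ 0\le j<\text{multiplicity of $\xi$ in }Z\}.$$

\begin{pro}\label{pro:haar}
a) $V_Z$ is a Haar space on $\R$ of dimension $N=n+1+|Z|$.

b) On any $N+1$ points $t_0<\dots<t_N$ there is a nonzero functional $\ell(F)=\sum c_jF(t_j)$ which annihilates $V_Z$. It is unique up to a factor, and the $c_j$ alternate strictly in sign. If $c_N>0$, then
$$\ell(\gamma(z,\cdot))=\omega_Z(z)\psi(z),\qquad\text{with $\psi$ entire and $\psi>0$ on }\R.$$
\end{pro}

\begin{proof}
a) Suppose that a combination of the generators has $N$ real zeros. Its derivative of order $n+1$ has $|Z|$ zeros. This derivative is $G(t/\delta)$ times an exponential sum of order at most $|Z|$ with real exponents, so it vanishes identically. Hence all the coefficients of the $\partial_z^j\gamma$ vanish, and then so does the polynomial part.

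b) The first assertions hold in any Haar space. The function $\ell(\gamma(z,\cdot))$ vanishes on $Z$. If it had one more real zero, counting multiplicities, then $\ell$ would annihilate a Haar space of dimension $N+1$, which is impossible. Finally, $\gamma(z,t)/\gamma(z,t')\to0$ as $z\to+\infty$ when $t<t'$. So $\psi$ has the sign of $c_N$.
\end{proof}

For $x\in\Delta$, let $V(x)=V_Z$, where $Z$ consists of the $x_i$ repeated $m_i$ times. Let $\theta_\delta(x)$ be the distance from $f$ to $V(x)$ on $[a,b]$. We denote divided differences in $z$ by $[z_0,\dots,z_j]$.

\begin{pro}\label{pro:conv}
$\theta$ is continuous on $\Delta$, and $\theta_\delta\to\theta$ uniformly on $\Delta$ as $\delta\to0$.
\end{pro}

\begin{proof}
Since $\Delta$ is compact, both assertions follow if $\theta_{\delta_k}(x^k)\to\theta(x)$ whenever $\delta_k\to0$ and $x^k\to x$. We write $\delta$ for $\delta_k$, and list the knots of $x^k$ with their multiplicities.

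i) \emph{Upper bound.} Let $\sigma\in\Sigma(x)$. For each truncated power $(t-\xi)_+^{n-j}$ in $\sigma$, choose knots $z_0,\dots,z_j$ of $x^k$ which tend to $\xi$. By the Hermite--Genocchi formula,
$$(-1)^j\binom nj^{-1}[z_0,\dots,z_j]\gamma(\cdot,t)=\E(t-W-\delta Y)_+^{n-j},$$
where the random variable $W$ lies in the convex hull of the $z_i$. Replace the truncated power by this function. We obtain some $F_k\in V(x^k)$.

For $j<n$ the replacement converges uniformly on $[a,b]$. For $j=n$ it has values in $[0,1]$ and converges uniformly away from $\xi$. So near a jump, $F_k$ is close to a convex combination of $\sigma(\xi-)$ and $\sigma(\xi+)$. Both numbers are within $\|f-\sigma\|$ of $f(\xi)$. Therefore $\limsup\theta_\delta(x^k)\le\|f-\sigma\|$.

ii) \emph{Bounded coefficients.} Now let $F_k\in V(x^k)$ be best approximations. They are uniformly bounded on $[a,b]$. Pass to a subsequence along which the errors tend to their lower limit $\lambda$ and every $(x_i^k-x_j^k)/\delta$ has a limit in $[-\infty,\infty]$. Put two knots in the same packet when this limit is finite. Then $F_k$ is a polynomial plus a combination of the functions
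$$\delta^{j-n}[z_0,\dots,z_j]\gamma(\cdot,t),$$
where $z_0,z_1,\dots$ lists a packet. We claim that the coefficients of this combination are bounded.

If not, divide by the largest modulus of a coefficient. Pass to a subsequence along which this modulus tends to infinity, is attained in a fixed packet, and the normalised coefficients converge. Take the forward difference of order $n+1$ and step $\delta$ at $t=z_0+\delta u$, with $z_0$ in that packet. This removes the polynomial.

Let $\Psi$ be the forward difference of $\Phi$ of order $n+1$ and step $1$. It is the convolution of $n!\,G$ with a B-spline, so it is entire and all its derivatives decay rapidly on $\R$. The other packets thus disappear in the limit, which has the form
$$\sum_jc_j[s_0,\dots,s_j]\Psi(u-\cdot),\qquad (c_j)\ne0.$$
As $F_k$ is bounded on $[a,b]$, this function vanishes for all $u\ge0$ or for all $u\le-n-1$. It therefore vanishes identically. Take Fourier transforms. Since $\widehat\Psi(0)\ne0$, the functions $w\mapsto[s_0,\dots,s_j]e^{-iw\,\cdot}$ would be linearly dependent, which is false. The claim follows.

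iii) \emph{Lower bound.} The function $\Phi$ tends to $0$ at $-\infty$, and $\Phi(u)-\E(u-Y)^n$ tends to $0$ at $+\infty$, in each case with all derivatives. Consider an open interval between consecutive points of $\{a,x_1,\dots,x_p,b\}$. In $F_k$, replace $\gamma(z,t)$ by $0$ for the packets on its right, and by $H_\delta(t-z)=\E(t-z-\delta Y)^n$ for those on its left. By ii), we obtain a polynomial in $\Pi_n$ which differs from $F_k$ by $o(1)$ on compact subsets of the interval. Along a subsequence these polynomials converge. Their limits form a piecewise polynomial $\sigma$ with $\|f-\sigma\|\le\lambda$.

Let $\xi\in(a,b)$ have total multiplicity $\mu\le n$ in $x$, and let $z_0,\dots,z_{\mu-1}$ be the knots tending to it. The difference of the two adjacent polynomials lies in the span of $[z_0,\dots,z_j]H_\delta(t-\cdot)$, $j<\mu$. These generators converge to nonzero multiples of the independent polynomials $(t-\xi)^{n-j}$. So the limit of the difference lies in the span of the latter. Hence $\sigma\in\Sigma(x)$ and $\theta(x)\le\lambda$.
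\end{proof}

Finally, choose a grid $t_1<\dots<t_M$ in $[a,b]$ and data $f_1,\dots,f_M$, and set
\begin{equation}\label{eq:disc}
\theta_*(x)=\min_{F\in V(x)}\max_j|f_j-F(t_j)|.
\end{equation}
For fixed $\delta$, divided differences give a basis of $V(x)$ which is continuous in $x\in\Delta$. The unit balls of these spaces are therefore uniformly equicontinuous. Consequently $\theta_*$ is continuous and uniformly close to $\theta_\delta$ when the grid is fine and each $f_j$ is close to $f(t_j)$. By Propositions~\ref{pro:valley}~c) and~\ref{pro:conv}, it is enough to count the local minimisers of $\theta_*$, for fine grids and almost all data.

\section{A sum rule for alternance}\label{sec:sum}

Throughout this section $\delta$ and the grid are fixed. The set $T\subset[a,b]$ is a finite union of disjoint nondegenerate compact intervals, called \emph{zones}.

\subsection{Types, contacts and weights}

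An \emph{approximant} is a function
$$F(t)=P(t)+\sum_\xi\Res_{z=\xi}R(z)\gamma(z,t),$$
where $P\in\Pi_n$ and $R$ is a real rational function which vanishes at infinity and has all its poles in $T$. The pair $(P,R)$ is determined by $F$. We have $F\in V_Z$ exactly when $R\,\omega_Z$ is a polynomial.

A pole is an \emph{end pole} if it is an end of a zone, and an \emph{inner pole} otherwise. The \emph{type} of $F$ records, for each zone, the orders at its two ends (possibly $0$) and the orders of its inner poles from left to right. Let the multiset $Z(F)$ contain an end pole of order $\mu$ exactly $\mu$ times and an inner pole of order $\mu$ exactly $\mu+1$ times. Put
$$d(F)=n+1+|Z(F)|.$$
The approximants of a given type form a manifold of dimension $d(F)$. Its parameters are $P$, the coefficients of the principal parts, and the positions of the inner poles. Its tangent space at $F$ is $V_{Z(F)}$.

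Suppose that $|f_j-F(t_j)|\le\lambda$ for all $j$, with $\lambda>0$. A \emph{contact} at level $\lambda$ is an index $j$ with $f_j-F(t_j)=\varepsilon_j\lambda$, where $\varepsilon_j=\pm1$ is its \emph{sign}.

We call the data \emph{generic} if, for every type, every set $J$ of indices and every choice of signs, $(f_j)_{j\in J}$ is a regular value of the map
$$(F,\lambda)\longmapsto\big(F(t_j)+\varepsilon_j\lambda\big)_{j\in J},\qquad\lambda\in\R.$$
By Sard's theorem almost all data are generic. We assume this from now on. It has the following consequence.
\begin{description}
\item[(G)] $F$ has at most $d(F)+1$ contacts. If it has that many, the functional $\ell$ on the contacts which annihilates $V_{Z(F)}$ satisfies $\sum c_j\varepsilon_j\ne0$.
\end{description}
In the latter case we normalise $\ell$ by $\sum c_j\varepsilon_j=1$.

\begin{defin}
$F$ is critical if, at some level $\lambda>0$, it has $d(F)+1$ contacts of alternating signs.
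\end{defin}

The polynomial $R\,\omega_{Z(F)}$ has a simple zero at each inner pole and does not vanish at the end poles. So each pole falls under exactly one case of the next definition.

\begin{defin}
Let $s\in\{-1,1\}$. A pole $\xi$ of $F$ is stiff for $s$ if
$$s\,(z-\xi)R(z)\,\omega_{Z(F)}(z)<0\qquad\text{for all $z\in T\setminus\{\xi\}$ near }\xi,$$
and soft for $s$ if the opposite inequality holds. For a critical $F$, unless stated otherwise, $s$ is the sign of the last contact.
\end{defin}

We call this the \emph{status} of the pole. Changing $s$ reverses every status. A pole of order $\mu$ receives a weight according to the table
$$\begin{array}{c|cc}&\text{soft}&\text{stiff}\\ \hline
\text{inner pole}&g_\mu=y_\mu+y_{\mu+1}&h_\mu=q_\mu-q_{\mu+1}\\
\text{end pole}&0&q_\mu\end{array}$$
where the sequences $y$ and $q$ are chosen in one of two ways.
\begin{description}
\item[System A.] There are $p$ zones. In the $i$-th zone, $y_\mu=q_\mu=1$ for $1\le\mu\le m_i$, and $y_\mu=q_\mu=0$ for $\mu>m_i$. A zone containing exactly one pole has the weight of that pole. Any other zone has weight $0$.
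\item[System B.] There is one zone, and an integer $m\ge1$ is given. With $\tau=1/(m+1)$, put $y_\mu=\tau(1-\tau)^{\mu-1}$ for $1\le\mu\le m$ and $y_\mu=0$ for $\mu>m$. Define
\begin{equation}\label{eq:rec}
q_0=1,\qquad q_\mu=\sum_{i=1}^\mu y_i\,q_{\mu-i}\quad(\mu\ge1).
\end{equation}
The weight of the zone is the product of the weights of its poles.
\end{description}
In System B one finds $q_1=\dots=q_m=\tau$, and hence
\begin{equation}\label{eq:h}
h_\mu=0\ \ (\mu<m),\qquad h_m=\tau(1-\tau)^m,\qquad h_\mu=\sum_{i=1}^my_ih_{\mu-i}\ \ (\mu>m).
\end{equation}
So all weights are nonnegative in both systems. In System B we also have
\begin{equation}\label{eq:sumq}
\sum_{\mu\ge0}q_\mu=\Big(1-\sum_\mu y_\mu\Big)^{-1}=(1+1/m)^m<e.
\end{equation}

Let $w_s(F)$ be the product of the weights of the zones, computed with the statuses for $s$. For a critical $F$ we write $w(F)=w_s(F)$, where $s$ is the sign of the last contact.

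\begin{thm}[Sum rule]\label{thm:sum}
For generic data, the sum of $w(F)$ over all critical approximants of all types is at most $m_1\cdots m_p$ in System~A, and at most $e$ in System~B.
\end{thm}

The proof occupies the rest of this section. We follow, as the level varies, the approximants which have one contact fewer than a critical one. Their total weight changes only when a critical $F$ is met, and then it changes by $w(F)$.

\subsection{Resolutions}

Let $\xi$ be a pole of $F$ or an end of a zone. Put $v=z-\xi$, and write the principal part of $R$ at $\xi$ as $R_\xi=A(v)/v^\mu$ with $\deg A<\mu$. Here $A(0)\ne0$ if $\mu\ge1$. A \emph{resolution} at $\xi$ replaces $R_\xi$ by one of the following functions of a small real parameter $\eta$. The expansions hold on a small fixed circle about $\xi$.

\medskip\noindent
\textbf{Split} ($\xi$ inner, $\mu=\mu_1+\mu_2$ with $\mu_1,\mu_2\ge1$, and $\eta>0$):
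$$\frac{A(v)}{(v+\mu_2\eta)^{\mu_1}(v-\mu_1\eta)^{\mu_2}}=R_\xi\Big(1+\frac{\mu\mu_1\mu_2\,\eta^2}{2v^2}+O(\eta^3)\Big).$$
\textbf{Fold} ($\xi$ inner, $\eta\ne0$):
$$\frac{A(v)\,(v-(\mu+1)\eta)}{(v-\eta)^{\mu+1}}=R_\xi\Big(1-\frac{\mu(\mu+1)\eta^2}{2v^2}+O(\eta^3)\Big).$$
\textbf{Detachment} ($\xi$ an end, $1\le\mu_1\le\mu$, and $\xi+\eta$ interior to $T$):
$$\frac{A(v)}{v^{\mu-\mu_1}(v-\eta)^{\mu_1}}=R_\xi\Big(1+\frac{\mu_1\eta}{v}+O(\eta^2)\Big).$$
\textbf{Raising} ($\xi$ an end, $\mu\ge0$, $\eta\ne0$):
$$R_\xi+\eta\,v^{-\mu-1}.$$
Each resolution increases $d$ by one. The next proposition says that there is no other way of doing so. Convergence of approximants of a fixed type means convergence of the polynomials $P$, and of the functions $R$ uniformly on a circle surrounding $T$.

\begin{pro}\label{pro:limit}
Let $F_k\to F$, where the $F_k$ have a common type. Then $d(F_k)\ge d(F)$. In case of equality, $F$ has this type and the parameters converge. If $d(F_k)=d(F)+1$, then along a subsequence $F_k$ is obtained by one fixed resolution, with $\eta_k\to0$, from approximants of the type of $F$ which tend to $F$.
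\end{pro}

\begin{proof}
We may assume that the poles converge. Fix $\xi\in T$, and let $\mu\ge0$ be its order as a pole of $F$. By Cauchy's formula, the sum of the principal parts at the poles tending to $\xi$ converges to $R_\xi$. So their total order is at least $\mu$, and they contribute at least as much to $d(F_k)$ as $\xi$ does to $d(F)$. The contributions are equal only if the type is unchanged near $\xi$.

Suppose that the excess is one. If $\xi$ is interior to $T$, then $\mu\ge1$, since a new inner pole contributes at least two. There are either two poles of total order $\mu$ or one pole of order $\mu+1$. The first case is a split about the weighted mean of the two poles. In the second case, the numerator of the principal part tends to $vA(v)$, so it has a unique zero $\zeta$ near $\xi$, which is real and simple. If $\xi'$ is the pole, we have a fold about $\xi'-\eta$ with $\eta=(\zeta-\xi')/\mu$.

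If $\xi$ is an end, there is either an end pole of order $\mu+1$ alone, or exactly one inner pole with the total order equal to $\mu$. These are a raising and a detachment.
\end{proof}

Let $F$ be critical at level $\lambda_0$, with contact set $C$ and functional $\ell$ as in (G). Put $\varphi(z)=\ell(\gamma(z,\cdot))$. The coefficients of $\ell$ have the signs of the contacts. By Proposition~\ref{pro:haar}, $\varphi$ is $s\,\omega_{Z(F)}$ times a positive function, where $s$ is the sign of the last contact.

\begin{pro}\label{pro:arcs}
Fix a resolution at $\xi$ and an allowed sign of $\eta$, and apply it to the approximants near $F$ of the same type as $F$. The results which have contact set $C$, with the same signs, form one arc issuing from $F$. Near $F$ the level $\lambda$ is strictly monotone along this arc. Moreover:
\begin{enumerate}
\item for a split or a detachment, $\lambda>\lambda_0$ if and only if $\xi$ is stiff;
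\item for a fold, $\lambda>\lambda_0$ if and only if $\xi$ is soft;
\item for a raising, $\lambda-\lambda_0$ has the sign of $-\eta\,\varphi^{(\mu)}(\xi)$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $u$ denote the parameters of the type of $F$, with $u_0$ corresponding to $F$. The resolved function $F(u,\eta)$ is a contour integral, so it is analytic in $(u,\eta)$, also at $\eta=0$. Consider the equations
$$F(u,\eta)(t_j)+\varepsilon_j\lambda=f_j\qquad(j\in C).$$
By (G), their Jacobian in $(u,\lambda)$ is invertible. So they have a unique local solution $(u(\eta),\lambda(\eta))$, which is analytic. At the other grid points the inequalities remain strict.

Let $\eta^r\rho(z)$, with $r=1$ or $2$, be the leading term of the change in $R$ displayed above. Then $u(\eta)-u_0=O(\eta^r)$. Apply $\ell$ to the equations. Since it annihilates the tangent space,
$$\lambda(\eta)-\lambda_0=-\eta^r\Res_\xi(\rho\,\varphi)+O(\eta^{r+1}).$$
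At an inner pole, $\Res_\xi(R_\xi\varphi/v^2)=(R\varphi)'(\xi)$. This is negative at a stiff pole and positive at a soft one. At an end pole, $\eta\Res_\xi(R_\xi\varphi/v)=\eta\,(R\varphi)(\xi)$, and the same is true of this number when $\xi+\eta\in T$. For a raising the residue is $\varphi^{(\mu)}(\xi)/\mu!\ne0$.
\end{proof}

\subsection{The balance identity}

We call an arc \emph{ascending} if $\lambda>\lambda_0$ on it, and \emph{descending} otherwise. The weight $w_{+1}$ is constant on each arc near $F$.

\begin{pro}\label{pro:balance}
Let $F$ be critical with negative last contact. Then, summing over the arcs of all its resolutions,
$$\sum_{\rm ascending}w_{+1}-\sum_{\rm descending}w_{+1}=w_{-1}(F)-w_{+1}(F).$$
\end{pro}

\begin{proof}
i) \emph{The new statuses.} The statuses of $F$ are read from the sign of $-R\,\omega_{Z(F)}$. Those of a resolution $\tilde F$ at $\xi$ are read from $\tilde R\,\omega_{Z(\tilde F)}$, which tends to $(z-\xi)R\,\omega_{Z(F)}$. So the poles to the left of $\xi$ keep their status, and those to the right reverse it.

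In a split or a detachment, the only zeros of $\tilde R\,\omega_{Z(\tilde F)}$ near $\xi$ are simple zeros at the new inner poles. This gives the first two rules below.
\begin{itemize}
\item A split gives one stiff pole and one soft pole.
\item In a detachment at a right end, the inner pole has the old status, and the remaining end pole, if any, has the opposite one. At a left end these roles are exchanged.
\item The two arcs of a fold give one stiff pole and one soft pole, because the leading coefficient $-\mu\eta A(\eta)$ changes sign with $\eta$.
\item A raised pole is stiff when $-\eta\,\varphi^{(\mu)}(\xi)\,(z-\xi)<0$ in the zone. By Proposition~\ref{pro:arcs}, the arc on which it is stiff ascends at a right end and descends at a left end.
\end{itemize}

For a zone, let $W$ and $\overline W$ be its weights in $F$ for $s=-1$ and $s=+1$. We shall show that the signed sum of the weights of this zone, over the resolutions made in it, is $W-\overline W$. The proposition then follows from the telescoping sum over the zones
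$$\sum_i\Big(\prod_{j<i}W_j\Big)(W_i-\overline W_i)\prod_{j>i}\overline W_j=\prod_jW_j-\prod_j\overline W_j.$$

ii) \emph{System A.} If the zone has two or more poles, all the terms are zero. If it has none, the raisings at its two ends give $q_1-q_1=0$. If it has one pole, of order $\mu$, only the resolutions which leave exactly one pole count. The signed sums are
$$\begin{array}{c|cc}&\text{stiff}&\text{soft}\\ \hline
\text{inner}&-(g_{\mu+1}+h_{\mu+1})=h_\mu-g_\mu&g_{\mu+1}+h_{\mu+1}=g_\mu-h_\mu\\
\text{right end}&q_{\mu+1}+h_\mu=q_\mu&q_{\mu+1}-g_\mu=-q_\mu\\
\text{left end}&-q_{\mu+1}+g_\mu=q_\mu&-q_{\mu+1}-h_\mu=-q_\mu.
\end{array}$$
In every case this is $W-\overline W$.

iii) \emph{System B.} Put $c=1-y_1$. From (\ref{eq:rec}), for $\mu\ge1$,
\begin{equation}\label{eq:B1}
B_\mu:=\sum_{i=1}^\mu g_i\,q_{\mu-i}=c\,q_\mu+q_{\mu+1}.
\end{equation}
Consequently
\begin{align}
\sum_{i=1}^{\mu-1}g_ih_{\mu-i}&=(B_\mu-g_\mu)-(B_{\mu+1}-y_1g_\mu-g_{\mu+1})\notag\\
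&=c\,(h_\mu-g_\mu)+g_{\mu+1}+h_{\mu+1}.\label{eq:B2}
\end{align}
Number the left end, the inner poles and the right end as $0,1,\dots,l+1$. Let $w_i$ and $\bar w_i$ be their weights for $s=-1$ and $s=+1$. Both are taken to be $1$ at an end which is not a pole. We compute the signed sum of the local factors at each of these points.

At an inner pole it is $\pm(\sum_jg_jh_{\mu-j}-g_{\mu+1}-h_{\mu+1})$, with the sign $+$ for a stiff pole. By (\ref{eq:B2}), this equals $c\,(w_i-\bar w_i)$.

At the right end it is $q_{\mu+1}+h_\mu=q_\mu$ for a stiff pole, $q_{\mu+1}-B_\mu=-c\,q_\mu$ for a soft pole, and $q_1=1-c$ if there is no pole. In all cases it equals $w_{l+1}-c\,\bar w_{l+1}$.

At the left end the three values are $-q_{\mu+1}+B_\mu=c\,q_\mu$, $-q_{\mu+1}-h_\mu=-q_\mu$ and $-q_1=c-1$. In all cases the sum equals $c\,w_0-\bar w_0$.

With $U_i=\prod_{j<i}w_j\prod_{j\ge i}\bar w_j$, the total for the zone is
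$$(c\,U_1-U_0)+c\sum_{i=1}^l(U_{i+1}-U_i)+(U_{l+2}-c\,U_{l+1})=U_{l+2}-U_0=W-\overline W.\qedhere$$
\end{proof}

\subsection{Proof of the sum rule}

A \emph{snake} at level $\lambda>0$ is a pair $(F,J)$ such that $|f_j-F(t_j)|\le\lambda$ for all $j$, and $J$ is a set of $d(F)$ contacts whose signs alternate and end with $-1$. Its weight is $w_{+1}(F)$. Let $S(\lambda)$ be the total weight of the snakes at level $\lambda$. A critical approximant becomes a snake when its first or its last contact is dropped.

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
i) \emph{Compactness.} Consider snakes $(F_k,J_k)$ whose levels tend to $\lambda_0>0$. As $d(F_k)\le M$, we may pass to a subsequence with a common type, a common set $J$ and convergent poles. Write $R_k$ as a quotient with monic denominator. The limit of the denominators defines a Haar space of dimension at most $M$, and the $F_k$ are bounded on the grid. So the numerators and the polynomials $P_k$ are bounded, and a further subsequence converges to some $F$.

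The set $J$ consists of contacts of $F$ at level $\lambda_0$. By (G), $d(F_k)=|J|\le d(F)+1$. Proposition~\ref{pro:limit} leaves two possibilities.
\begin{itemize}
\item The $F_k$ have the type of $F$. Then they lie on the unique curve through $F$, parametrised by $\lambda$, which solves the contact equations on $J$. This curve exists because $V_{Z(F)}$ is a Haar space.
\item $F$ is critical with contact set $J$ and negative last contact. Along a subsequence, the $F_k$ lie on an arc of Proposition~\ref{pro:arcs}.
\end{itemize}
Near $F$, each of these curves meets the level $\lambda_0$ only at $F$. Hence there are finitely many snakes at level $\lambda_0$, and all the snakes at nearby levels lie on the finitely many curves issuing from them.

ii) \emph{The jump at $\lambda_0$.} Fix an approximant $F$ belonging to a snake at level $\lambda_0$, and put $d=d(F)$. We compute its contribution to $S(\lambda_0+)-S(\lambda_0-)$. If $F$ has exactly $d$ contacts, its curve consists of snakes on both sides of $\lambda_0$, and the contribution is zero.

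Otherwise its contact set $C$ has $d+1$ elements. For $j\in C$, let $F_\lambda$ be the curve which solves the contact equations on $C\setminus\{j\}$. Its derivative at $\lambda_0$ is annihilated by $\ell$ and equals $-\varepsilon_i$ at $t_i$ for $i\in C\setminus\{j\}$. Therefore
$$\frac{d}{d\lambda}\Big[\lambda-\varepsilon_j\big(f_j-F_\lambda(t_j)\big)\Big]_{\lambda=\lambda_0}=\frac{\varepsilon_j}{c_j}.$$
So the constraint at $t_j$ holds strictly on one side of $\lambda_0$ and fails on the other. It holds for $\lambda>\lambda_0$ exactly when $c_j\varepsilon_j>0$.

Suppose that $F$ is not critical. Its sign sequence is obtained by inserting one sign into an alternating sequence, so it has exactly one pair of equal neighbours. The set $C\setminus\{j\}$ gives a snake exactly when $j$ belongs to this pair. For these two indices the signs of $c_j\varepsilon_j$ are opposite. There is thus one snake on each side of $\lambda_0$, both have weight $w_{+1}(F)$, and the contribution is zero.

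Suppose that $F$ is critical. Then all the $c_j\varepsilon_j$ are positive, and exactly one $j$ gives a snake. This contributes $w_{+1}(F)$. If the last contact is positive, there is nothing else. If it is negative, the resolutions add $w_{-1}(F)-w_{+1}(F)$ by Proposition~\ref{pro:balance}. In both cases the contribution is $w(F)$.

This description also shows that $S$ is constant on each side of $\lambda_0$ near $\lambda_0$. At those nearby levels every snake has exactly $d(F)$ contacts. The \emph{exceptional} levels, at which some snake has an extra contact, are therefore locally finite in $(0,\infty)$. For nonexceptional $\lambda_1<\lambda_2$ we obtain
\begin{equation}\label{eq:flow}
\sum_{\substack{F\text{ critical at a}\\ \text{level in }(\lambda_1,\lambda_2)}}w(F)=S(\lambda_2)-S(\lambda_1)\le S(\lambda_2).
\end{equation}

iii) \emph{High levels.} Let $\lambda>\max|f_j|$ be nonexceptional and let $(F,J)$ be a snake at this level. The values of $F$ on $J$ alternate strictly, and the last is positive. But $F$ lies in a Haar space whose dimension is $d(F)$ minus the number of inner poles. Hence there are no inner poles.

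Let $\xi$ be a pole and $Z=Z(F)$. Let $Z'$ be $Z$ with one copy of $\xi$ removed. Take the functional $\ell'$ on $J$ which annihilates $V_{Z'}$ and has positive last coefficient. With $\psi$ as in Proposition~\ref{pro:haar},
$$0<\ell'(F)=\Res_\xi(R\,\omega_{Z'}\psi)=(R\,\omega_Z)(\xi)\,\psi(\xi).$$
So $\xi$ is stiff for $s=+1$ only if it is a right end. A snake of nonzero weight has all its poles at right ends.

There is at most one snake of each such type. Indeed, two of them, $(F,J)$ and $(F',J')$, lie in the same space $V_Z$. Fix $t_*>t_M$. Take the annihilating functional on the points of $J$ together with $t_*$, with positive coefficient at $t_*$. Its other coefficients have the signs $\varepsilon_j$, and $\varepsilon_j(F'-F)(t_j)\ge0$ on $J$. Hence $F'(t_*)\le F(t_*)$. By symmetry equality holds. This forces $F'=F$ on $J$, and so everywhere.

Summing over the orders at the right ends gives $S(\lambda)\le m_1\cdots m_p$ in System~A. By (\ref{eq:sumq}) it gives $S(\lambda)\le e$ in System~B. It remains to let $\lambda_1\to0$ and $\lambda_2\to\infty$ in (\ref{eq:flow}).
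\end{proof}

\section{Spline approximation with $p$ separated knots}\label{sec:box}

\subsection{A necessary condition for local optimality}

We treat two settings together. In setting A, the zones are $T_1,\dots,T_p$ from left to right, and $x$ ranges over $T_1\times\dots\times T_p$. In setting B, we have $T=[a,b]$, all $m_i=m$, and $x$ ranges over $\Delta$. The data are generic, and $M\ge n+3+\sum_i(m_i+1)$. Then every $F\in V(x)$ has $d(F)+2\le M$, so genericity implies that $\theta_*>0$.

\begin{pro}\label{pro:min}
Let $x$ be a local minimiser of $\theta_*$ in either setting, and let $F$ attain the minimum in (\ref{eq:disc}). Then $F$ is critical. If exactly $j\ge1$ knots, each of multiplicity $m$, are located at $\xi$, then $\xi$ is a pole of $F$ and one of the following holds:
\begin{enumerate}
\item its order is $jm$, and it is stiff if $j\ge2$ or if $\xi$ is an end;
\item $j=1$, and it is a soft inner pole of order $m-1\ge1$.
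\end{enumerate}
In particular, $F$ determines $x$.
\end{pro}

\begin{proof}
Call a function a competitor if it belongs to $V(x')$ for an admissible $x'$ near $x$. No competitor has a smaller error than $F$ on the grid. Suppose that a smooth family of competitors through $F$ has as tangent space a Haar space of dimension $N$. Then $F$ has $N+1$ alternating contacts. For otherwise some tangent vector would have the signs of all the contacts, and it would be a direction of descent.

The nearby approximants of the type of $F$ are competitors, since the knots at an inner pole can be moved with it. Hence $F$ is critical. By (G), no family of competitors has the larger tangent space obtained by adding one copy of $\xi$ to $Z(F)$.

Let $\mu\le jm$ be the order at $\xi$. If $\mu=0$, or if $\xi$ is an end and $\mu<jm$, such a family is obtained by adding multiples of $v^{-\mu-1}$ to $R$. If $\xi$ is inner and $1\le\mu\le jm-2$, it is obtained by holding $\xi$ fixed and adding multiples of $v^{-\mu-1}$ and $v^{-\mu-2}$. So $\mu\ge1$, with $\mu=jm$ at an end and $\mu\in\{jm-1,jm\}$ elsewhere.

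The case $j=2$, $m=\mu=1$ cannot occur. One of the two knots could be moved slightly without changing $F$, and the preceding argument with $\mu=0$ would apply at its new position. Thus $\mu>m$ whenever $j\ge2$.

Now every arc of Proposition~\ref{pro:arcs} which consists of competitors must ascend. At an end, detaching a pole of order $m$ shows that $\xi$ is stiff. At an inner pole with $j\ge2$, the split into orders $m$ and $\mu-m$ shows that $\xi$ is stiff. If $\mu=jm-1$, the fold shows that $\xi$ is soft, and therefore $j=1$.
\end{proof}

\subsection{The exact maximum number of valleys}

\begin{thm}\label{thm:box}
Let $1\le m_i\le n$ and $a\le\alpha_1<\beta_1\le\alpha_2<\dots\le\alpha_p<\beta_p\le b$. For every continuous $f$, the restriction of $\theta$ to the box $\prod_i[\alpha_i,\beta_i]$ has at most $m_1\cdots m_p$ pairwise disjoint valleys. For every such box, some continuous $f$ attains this bound.
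\end{thm}

\begin{proof}
i) \emph{Upper bound.} Suppose that there are $N$ pairwise disjoint valleys. Shrink the intervals slightly to make them disjoint, and identify the smaller box with the original one by an affine map close to the identity. By Section~\ref{sec:general}, there is a function $\theta_*$ with generic data which has $N$ local minimisers in setting~A. By Proposition~\ref{pro:min} they give $N$ distinct critical approximants. In System~A,
$$g_{m_i}=h_{m_i}=q_{m_i}=1,\qquad\text{and}\qquad g_{m_i-1}=2\ \text{ if }m_i\ge2.$$
So each of them has weight at least $1$, and Theorem~\ref{thm:sum} gives $N\le m_1\cdots m_p$.

ii) \emph{Construction of $f$.} Fix $\xi_i\in(\alpha_i,\beta_i)$. These points cut $[a,b]$ into $p+1$ intervals. Choose a continuous function $\chi$, with $|\chi|\le1$, which vanishes near the $\xi_i$ and is alternately $1$ and $-1$ at $(p+1)(n+3)$ marked points of each of these intervals.

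Put $Q_i(u)=u(u-1)\cdots(u-m_i+1)$. For $0\le j<m_i$, let $D_{ij}\in\Pi_n$ have $Q_i$ as its derivative of order $n-m_i$, and let its derivatives of lower order vanish at $j$. For small $r>0$ and a multi-index $\mathbf j$ with $0\le j_i<m_i$, set
$$x^{\mathbf j}_i=\xi_i+rj_i,\qquad \sigma_{\mathbf j}(t)=\sum_{i:\ x_i^{\mathbf j}\le t}r^{\,n-m_i}D_{ij_i}\Big(\frac{t-\xi_i}{r}\Big).$$
Then $\sigma_{\mathbf j}\in\Sigma(x^{\mathbf j})$. The polynomial $D_{ij}-D_{i0}$ has degree less than $n-m_i$. So $\sigma_{\mathbf j}-\sigma_{\mathbf0}=O(r)$ outside the intervals $I_i=[\xi_i-r,\xi_i+nr]$. On these intervals the difference is bounded by a constant $L>0$ independent of $r$, and $\chi$ vanishes. Take $f=\sigma_{\mathbf0}+L\chi$. Then
$$\theta(x^{\mathbf j})\le L+O(r).$$

iii) \emph{The valleys.} Let $\max_i|x_i-x_i^{\mathbf j}|=r/2$, let $\sigma\in\Sigma(x)$, and write $\|f-\sigma\|=L+\eta$. On the $p+1$ intervals complementary to the $I_i$, the function $\sigma-\sigma_{\mathbf0}$ is given by polynomials $\pi_0,\dots,\pi_p$. At the marked points, $\chi\pi_i\ge-\eta$. Since divided differences of order $n+1$ annihilate $\pi_i$, a fixed positive combination of $n+2$ consecutive values of $\chi\pi_i$ is zero. Hence $\eta\ge0$, and the coefficients of $\pi_i$ are $O(\eta)$, uniformly in $r$.

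On the other hand, the smoothness of $\sigma$ at $x_i$ gives
$$(\pi_i-\pi_{i-1})^{(n-m_i)}(x_i)=-Q_i\big((x_i-\xi_i)/r\big).$$
For some $i$ the right side is $-Q_i(j_i\pm\frac12)\ne0$. So $\eta$ is bounded below by a positive constant independent of $r$. For small $r$, Proposition~\ref{pro:valley}~a) gives a valley in each of the $m_1\cdots m_p$ disjoint open cubes of side $r$ centred at the $x^{\mathbf j}$.
\end{proof}

Two special cases deserve mention. With one knot, the box may be the whole of $[a,b]$, so the error function of continuous splines has at most $n$ pairwise disjoint valleys. With simple knots, every sublevel set of $\theta$ in such a box is connected, in any degree.

\section{The problem with unrestricted knots}\label{sec:free}

\subsection{The B\'ezout bound for continuous splines}

Let $\theta_\partial$ be the minimum of $\theta$ on the boundary of $\Delta$. It is the best error attainable when a knot coalesces with another knot or with an end of $[a,b]$. Below this level, the knots of continuous splines are separated automatically.

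\begin{thm}\label{thm:deep}
Let $m_1=\dots=m_p=n$, and let $f$ be continuous.
\begin{enumerate}
\item $\theta$ has at most $n^p$ pairwise disjoint valleys on $\Delta$ at levels $\lambda\le\theta_\partial$.
\item For $\lambda<\theta_\partial$, the set $\{\theta\le\lambda\}$ has at most $n^p$ components. In particular, if no optimal knot vector lies on the boundary of $\Delta$, the set of optimal knot vectors has at most $n^p$ components.
\end{enumerate}
For all $n$ and $p$ there is a continuous $f$ with exactly $n^p$ optimal knot vectors, all interior to $\Delta$. Thus both bounds are attained.
\end{thm}

\begin{proof}
Let $\Omega=\{\theta<\theta_\partial\}$, which we may suppose nonempty. We claim that
$$x_i<x'_{i+1}\qquad\text{for all }x,x'\in\Omega\text{ and }1\le i<p.$$
Suppose instead that $c=x'_{i+1}\le x_i$. Take the function equal to a best spline for $x$ on $[a,c)$ and to a best spline for $x'$ on $[c,b]$. Since $2n\ge n+1$, it belongs to $\Sigma(x'')$, where
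$$x''=\big(\min(x_1,c),\dots,\min(x_{i-1},c),\ c,\ c,\ x'_{i+2},\dots,x'_p\big).$$
This is a boundary point with $\theta(x'')<\theta_\partial$, a contradiction.

The open set $\Omega$ is therefore contained in a box as in Theorem~\ref{thm:box}. The valleys at levels $\lambda\le\theta_\partial$ lie in $\Omega$, so they are also valleys of the restriction of $\theta$ to this box. This proves the first assertion. The second follows by Proposition~\ref{pro:valley}~b).

For the example, take the function $f$ from the proof of Theorem~\ref{thm:box}. Now $\sigma_{\mathbf j}=\sigma_{\mathbf0}$ outside the $I_i$, so $\theta(x^{\mathbf j})\le L$. Let $P_0,\dots,P_p$ be the pieces of $\sigma_{\mathbf0}$. They are distinct, since the coefficient of $t^n$ in $P_i$ is $i\,r^{-n}$.

Let $x\in\Delta$ be arbitrary, and let $\sigma\in\Sigma(x)$ satisfy $\|f-\sigma\|\le L$. In each of the $p+1$ groups of marked points, some $n+2$ consecutive points lie in a single piece of $\sigma$. By the divided difference argument used above, this piece is the corresponding $P_i$, and the error equals $L$. So $\sigma$ has the $p+1$ distinct pieces $P_0,\dots,P_p$, in this order. Hence $x$ is interior, $\sigma$ is continuous, and $x_i$ is a root of $P_i-P_{i-1}=Q_i((\cdot-\xi_i)/r)$. Thus $x$ is one of the $n^p$ points $x^{\mathbf j}$.
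\end{proof}

\subsection{A bound at all levels}

\begin{thm}\label{thm:all}
Let $m_1=\dots=m_p=m$ with $1\le m\le n$. For every continuous $f$, the function $\theta$ has at most $e^{p+1}(m+1)^p$ pairwise disjoint valleys on $\Delta$. The same bound holds for the number of its strict local minimisers and for the number of components of the set of optimal knot vectors. For some continuous $f$ there are at least $m^p$ pairwise disjoint valleys.
\end{thm}

\begin{proof}
By Section~\ref{sec:general} and Proposition~\ref{pro:min}, $N$ pairwise disjoint valleys give $N$ distinct critical approximants for some generic problem in setting~B. We estimate their weights in System~B. By (\ref{eq:rec}) and (\ref{eq:h}),
$$q_{jm}\ge y_m^{\,j},\qquad h_{jm}\ge y_m^{\,j-1}h_m,\qquad g_m=y_m\ge h_m,$$
and $g_{m-1}\ge y_m$ if $m\ge2$. So a pole which carries $j$ knots has weight at least $h_m^{\,j}$, and each of the $N$ approximants has weight at least $h_m^{\,p}$. Theorem~\ref{thm:sum} gives $Nh_m^{\,p}\le e$, and
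$$h_m=\frac1{m+1}\Big(1+\frac1m\Big)^{-m}>\frac1{e(m+1)}.$$
The second assertion follows from Proposition~\ref{pro:valley}~b). For the last, note that the cubes in the proof of Theorem~\ref{thm:box} contain valleys of $\theta$ on $\Delta$.
\end{proof}

\subsection{Neutral knots and connection with existing results}

The closest earlier results concern $\gamma$-polynomials, and in particular exponential sums. Using critical point theory on Haar embedded manifolds, Braess~\cite{Br78,Br86} bounded the number of local best approximations by exponential sums of order $k$ by $k!$; see also Verf\"urth~\cite{Ver}. Our approximants are $\gamma$-polynomials with a polynomial part added. Their tangent spaces, and the sign condition which prevents a multiple node from splitting, belong to that theory. Gaussian smoothing of weak Chebyshev systems, and the oscillating functions which we have called snakes, are also classical~\cite{KS}. The replacement of a jump by a steep spline in Proposition~\ref{pro:conv} follows an idea of Schumaker~\cite{Sch}. What we add is the weighted count of Theorem~\ref{thm:sum} and the resulting bounds for splines. The works~\cite{SU,CSU}, and~\cite{PPS} for linear splines with one knot, give optimality conditions rather than counts.

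The proof also assigns a role to the neutral knots of~\cite{SU,CSU}. A pole of order $\mu$ is the regularised form of a knot at which the first discontinuous derivative has order $n+1-\mu$. For continuous splines, the second case of Proposition~\ref{pro:min} is thus a neutral knot. In System~A it has weight $2$, while an ordinary knot has weight $1$. So in the regularised problem with separated knots and generic data,
$$\sum_{x\text{ local minimiser}}2^{\,\text{number of neutral knots of }x}\ \le\ n^p.$$
A tangency of two pieces counts as two crossings, as it does in B\'ezout's theorem. Knots smoother than neutral ones do not occur at these minimisers, but the conservation law needs them: a fold passes weight from each order to the next.

Two questions remain. For continuous splines with $p\ge2$, we have proved the bound $n^p$ only for separated knots or below the level $\theta_\partial$. We do not know whether it holds for all valleys on $\Delta$, where Theorem~\ref{thm:all} leaves a factor exponential in $p$ and bounded in $n$. Also, we have used the same degree on all pieces, whereas~\cite{CSU} allows the degrees to differ. The exact count in that case is open.

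\end{document}
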